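\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Discount Factor Forced by the Digraph of a Linear Program on a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear program on a combinatorial $m$-cube has the same digraph of improving pivots as some discounted Markov decision problem. We show that the best discount factor $\gamma$ obtainable in this way satisfies $1/(1-\gamma)=2^{m^{\Theta(m^2)}}$ in the worst case, and that the number of bits needed to write down a linear program with a given such digraph is $m^{\Theta(m^2)}$ in the worst case.
\end{abstract}

\section{Introduction}

Let $A$ be a real $m\times 2m$ matrix whose columns come in $m$ blocks of two, block $j$ consisting of $A_{j1}$ and $A_{j2}$. A \emph{representative} submatrix takes its $j$th column from block $j$, and $A$ has the \emph{P-property} if the determinants of these submatrices have a common nonzero sign. Call $A$ \emph{cubical} if some vector $b$ satisfies $C^{-1}b>0$ for every representative submatrix $C$. Then $\{x: Ax=b,\ x\ge0\}$ is a combinatorial cube, and a generic objective $c^Tx$ directs its edges. The resulting digraph is an \emph{LP-orientation} of the $m$-cube.

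Morris \cite{M} observed that a linear program with a cubical matrix is a Markov decision problem in disguise. The bounds of Ye \cite{Ye} and of Hansen, Miltersen and Zwick \cite{HMZ} for such problems are polynomial in $m$ and $1/(1-\gamma)$. Morris therefore sought the row operations that give the best discount factor, by means of the linear program $LP(A)$ in the variables $X\in\mathbb{R}^{m\times m}$ and $d$:
$$
\text{maximize } d \quad\text{subject to}\quad XA_{jk}\le e_j,\quad \mathbf{1}^TXA_{jk}\ge d\quad\text{for all } j,k.
$$
Write $d(A)$ for its optimal value, which plays the role of $1-\gamma$. A cubical matrix has the P-property, and a matrix with the P-property is cubical exactly when $d(A)>0$ (\cite{M}, Sections 2 and 3).

Row operations preserve every reduced cost. Many algorithms, however, see only the signs of the reduced costs. Examples are the least index rule, the random edge rule and, with two actions per state, Howard's policy iteration. To analyze them we may replace $(A,c)$ by any pair with the same digraph. So we define the \emph{horizon} of an LP-orientation $O$ to be
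$$
h(O)=\inf\{1/d(A): A \text{ is cubical and } (A,c)\text{ induces } O \text{ for some } c\}.
$$
This freedom can matter a great deal. It is noted in \cite{M} that $1-\gamma$ is very small for the Klee--Minty cube, but its orientation has horizon $1$ (Example 1). How large can the horizon be when nothing but the digraph is prescribed?

We show that the maximum over the LP-orientations of the $m$-cube is $2^{m^{\Theta(m^2)}}$. The lower bound remains true if the Markov decision problem may be replaced by a two-player game. It also implies that some LP-orientations are induced only by linear programs, or P-matrix linear complementarity problems, with $m^{\Omega(m^2)}$ bits.

We have not found this question in the literature. Klaus \cite{K} showed that Markov decision problems and linear programs on products of simplices give the same orientations, and discussed reducing the discount factor by row and column scalings. There are $2^{\Theta(m^3)}$ LP-orientations of the $m$-cube \cite{D,FGKS}. A long run of policy iteration gives a lower bound on $h$ through \cite{HMZ}, but that bound cannot exceed $2^{O(m)}$. The nearest analogue of our result is the theorem of Goodman, Pollack and Sturmfels \cite{GPS} that planar order types of $n$ points can require integer coordinates of size $2^{2^{\Theta(n)}}$. Line arrangements are also used in \cite{BHHSW}, to show that realizability of unique sink orientations of two-dimensional grids is $\exists\mathbb{R}$-complete. The planar construction gains one squaring from a bounded number of points. To meet our upper bound we must use a constant fraction of all the entries of $A$, and gain a power $m^{\Omega(1)}$ from each on average.

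Section 2 relates $d(A)$ to the size of tableau entries and shows how an orientation without ties can force ties. Section 3 builds an orientation that records which chordless cycles of a weighted digraph are heavy and which are light. Section 4 constructs a digraph for which this information forces enormous weights, using the dense Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{AMS} and the ill-conditioned matrices of Alon and Vu \cite{AV}. Section 5 proves the matching upper bound, a routine application of real algebraic geometry, and collects the results.

\section{Orientations and tableaux}

Let $A$ have the P-property and let $c\in\mathbb{R}^{2m}$. A \emph{policy} is a set $S\subseteq[m]$. Its representative submatrix $C_S$ uses column $(j,2)$ for $j\in S$ and column $(j,1)$ for $j\notin S$, and $c_S$ is the corresponding part of $c$. If $(j,k)$ is the column of block $j$ that is not used, its reduced cost is
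\begin{equation}\label{eq:r}
r_j(S)=c_{jk}-c_S^TC_S^{-1}A_{jk}
=\det\begin{bmatrix}C_S&A_{jk}\\ c_S^T&c_{jk}\end{bmatrix}\Big/\det C_S .
\end{equation}
If no reduced cost is zero, then $(A,c)$ \emph{induces} the orientation with an arc from $S$ to $S\triangle\{j\}$ whenever $r_j(S)<0$. Let $\chi(A)$ be the largest absolute value of an entry of any of the tableaux $C_S^{-1}A$.

\begin{lemma}\label{lem:chi}
If $A$ is cubical, then $\chi(A)\le 1/d(A)$.
\end{lemma}

\begin{proof}
Let $(X,d)$ solve $LP(A)$. The columns of $XA$ are $e_j-p_{jk}$ with $p_{jk}\ge0$ and $\mathbf 1^Tp_{jk}\le1-d$. A representative submatrix $I-P$ of $XA$ has the inverse $\sum_{s\ge0}P^s$, whose entries lie in $[0,1/d]$. Hence $X$ is invertible, and $A$ and $XA$ have the same tableaux. Each entry of $(I-P)^{-1}(e_j-p_{jk})$ is a difference of two numbers in $[0,1/d]$.
\end{proof}

\begin{lemma}\label{lem:flip}
If $i\ne j$ and $r_i(S)\,r_i(S\triangle\{j\})<0$, then $|r_i(S)|\le\chi(A)\,|r_j(S)|$.
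\end{lemma}

\begin{proof}
Put $S'=S\triangle\{j\}$, $v=C_S^{-T}c_S$ and $v'=C_{S'}^{-T}c_{S'}$. Then $C_{S'}^T(v'-v)=r_j(S)e_j$. If $(i,k)$ is the unused column of block $i$, it follows that $r_i(S)-r_i(S')=r_j(S)(C_{S'}^{-1}A_{ik})_j$.
\end{proof}

Multiplying $A$ by $C_\emptyset^{-1}$ and subtracting a vector of its row space from $c$ changes no tableau and no reduced cost. So we may assume that $A_{j1}=e_j$ and $c_{j1}=0$. Let $M$ be the square matrix with rows $A_{j2}^T$, and let $q_j=c_{j2}$. We identify $(A,c)$ with the system
$$
w=q+Mz,
$$
and we apply the word cubical and the symbol $\chi$ to $M$ as well. The P-property says that $M$ is a P-matrix. The \emph{solution at $S$} is the one with $w_j=0$ for $j\in S$ and $z_j=0$ for $j\notin S$. In this solution $r_j(S)=z_j$ for $j\in S$, and $r_j(S)=w_j$ for $j\notin S$.

\begin{lemma}\label{lem:cubical}
The following square matrices are cubical:
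\begin{enumerate}
\item all matrices in some neighborhood of the identity;
\item $\begin{bmatrix}1&-\kappa\\ \kappa&1\end{bmatrix}$, for $\kappa>0$;
\item block triangular matrices whose diagonal blocks are cubical.
\end{enumerate}
\end{lemma}

\begin{proof}
Being cubical is an open condition, which gives (1). For (2), take $b=(2\kappa,1)^T$. A direct sum of cubical matrices is cubical. Replacing $M$ by $DMD^{-1}$, with $D$ a positive diagonal matrix, only scales the rows and columns of $A$, so it does not affect whether $M$ is cubical. Such a similarity brings a block triangular matrix arbitrarily close to the direct sum of its diagonal blocks, and (3) follows.
\end{proof}

\begin{example}
In the usual form of the Klee--Minty cube, $M$ is triangular with unit diagonal. Replacing $(M,q)$ by $(DMD^{-1},Dq)$ preserves the orientation and can bring $M$ arbitrarily close to $I$. Fix $\delta>0$. Once $M$ is close enough to $I$, the pair $X=I-\delta\mathbf 1\mathbf 1^T$, $d=1-2m\delta$ is feasible for $LP(A)$. Since $d(A)\le 1$ always, the Klee--Minty orientation has horizon $1$.
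\end{example}

Our construction is easiest to analyze if certain entries of $q$ are known to be exactly zero. An orientation prescribes only strict inequalities, but the next lemma shows that it can have the same effect.

\begin{lemma}\label{lem:ties}
Let $M$ be cubical of order $\ell$, let $q_a=0$ for all $a$ in a set $J\subseteq[\ell]$, and let $m\ge\ell+|J|$. There is an LP-orientation $O$ of the $m$-cube with the following property. If $A$ has the P-property and $(A,c)$ induces $O$, then there are a P-matrix $M'$ of order $\ell$ and a vector $q'$ such that
\begin{enumerate}
\item $q'_a=0$ for all $a\in J$;
\item every nonzero reduced cost of $(M,q)$ has the same sign as the corresponding reduced cost of $(M',q')$;
\item $\chi(M')\le\chi(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $a\in J$ introduce an index $a'$ with the equation $w_{a'}=z_{a'}-2$, and add $\zeta(1-z_{a'})$ to the right side of the equation for $w_a$. Introduce further indices with equations $w_j=z_j+1$ until there are $m$ in all. Let $W$ be the set of new indices. The enlarged matrix is cubical by Lemma \ref{lem:cubical}.

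Let $S\subseteq[\ell]$ and $U\subseteq W$. At the policy $S\cup U$, the old variables satisfy the old equations with $q_a$ replaced by $\zeta$ if $a'\notin U$, and by $-\zeta$ if $a'\in U$. For small $\zeta>0$ we therefore have two sets of strict inequalities. First, $r_j(S\cup U)$ has the sign of the old $r_j(S)$ whenever that is nonzero. Second, for $a\in J$, $r_a(U)$ is positive if $a'\notin U$ and negative if $a'\in U$. Each reduced cost is a nonzero linear function of the constant terms. A small perturbation of these terms thus makes all reduced costs nonzero and keeps the strict inequalities. Let $O$ be the resulting orientation.

Suppose that $(A,c)$ induces $O$. For $\theta\in[0,1]^W$, form $(A^\theta,c^\theta)$ by replacing both columns of each block $j\in W$ by $(1-\theta_j)A_{j1}+\theta_jA_{j2}$, and treating their costs in the same way. Put $\pi_U=\prod_{j\in U}\theta_j\prod_{j\in W\setminus U}(1-\theta_j)$. For $S\subseteq[\ell]$, multilinearity gives
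$$
\det C_S^\theta=\sum_{U\subseteq W}\pi_U\det C_{S\cup U},
$$
so $A^\theta$ has the P-property. The numerator in (\ref{eq:r}) expands in the same way when $j\in[\ell]$. Hence $r_j^\theta(S)$ is a convex combination of the numbers $r_j(S\cup U)$, with coefficients $\pi_U\det C_{S\cup U}/\det C_S^\theta$. By Cramer's rule, each entry $((C_S^\theta)^{-1}A_{ik})_j$ with $i,j\in[\ell]$ is likewise a convex combination of tableau entries of $A$.

It follows that $r_a^\theta(\emptyset)$ is positive when $\theta_{a'}=0$ and negative when $\theta_{a'}=1$. Set the coordinates of $\theta$ other than the $\theta_{a'}$ to zero. By the Poincar\'e--Miranda theorem, we can choose the $\theta_{a'}$ so that $r_a^\theta(\emptyset)=0$ for all $a\in J$ simultaneously.

Normalize this $(A^\theta,c^\theta)$ so that each column $(j,1)$ is $e_j$ with cost zero. The blocks in $W$ now consist of unit vectors of cost zero. Delete these blocks and the rows indexed by $W$. This leaves the remaining tableau entries and reduced costs unchanged, and the result is the required $(M',q')$.
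\end{proof}

\section{Recording a weighted digraph}

Let $G$ be a digraph on $N$ nodes, without loops or parallel arcs. Suppose that it has an arc $t\to o$ which is the only arc leaving $t$ and the only arc entering $o$. A \emph{circuit} is a directed cycle through $t\to o$ that is an induced subgraph of $G$. Two circuits are \emph{twins} if one arises from the other by exchanging a single node, other than $o$ and $t$, and their union is an induced subgraph.

Given positive arc weights $\omega$, let $\omega(Z)$ be the product of the weights on a circuit $Z$. Call $Z$ \emph{heavy} if $\omega(Z)\ge1$ and \emph{light} if $\omega(Z)\le5^{-N-1}$. These two words will always refer to $\omega$.

\begin{proposition}\label{prop:record}
There is a number $\rho_N>0$ for which the following holds. Suppose that $\omega\le\rho_N$ on all arcs except $t\to o$, and let $m\ge6N+1$. Then there is an LP-orientation $O$ of the $m$-cube such that, whenever $A$ has the P-property and $(A,c)$ induces $O$, there are positive arc weights $u$ satisfying
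\begin{enumerate}
\item[(a)] $u(Z)>1$ for every heavy circuit $Z$;
\item[(b)] $u(Z)<1$ for every light circuit $Z$, and $u(Z)+u(Z')<1$ for all light twins $Z,Z'$;
\item[(c)] $u(Z)>1/(1+\chi(A)^2)$ for every light circuit $Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The system.} We use two kinds of indices. The \emph{sources} are the nodes $j$, together with an index $j^+$ for each node $j\ne o$. They will generate products of weights along paths. The \emph{meters} are indices $\alpha_j$ and $\beta_j$ for each node $j$, and one more index $f$. They will test linear inequalities among the sources. We say that $\alpha_j$ and $\beta_j$ \emph{belong to} $j$, and that $f$ belongs to $t$.

Write $F_j=\sum_{i\to j}\omega_{ij}z_i$, and let $\Sigma$ be the sum of $z_g$ over all sources $g$. The symbol $[i=t]$ is $1$ if $i=t$ and $0$ otherwise. Define $w=q+Mz$ by
\begin{align*}
w_o&=z_o-1,\\
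w_j&=z_j-\eta-F_j-\epsilon z_{j^+} &&(j\ne o),\\
w_{j^+}&=z_{j^+}-\eta-4F_j/\epsilon &&(j\ne o),\\
w_{\alpha_i}&=z_{\alpha_i}+z_i-\sum_{i\to j}\frac{z_j}{2\omega_{ij}}-\eta\Sigma-[i=t]\,\kappa z_f,\\
w_{\beta_j}&=z_{\beta_j}+z_j-4F_j-\eta\Sigma-3\sum_{i\to j}\omega_{ij}z_{\alpha_i},\\
w_f&=z_f+z_t-\eta\Sigma+\kappa z_{\alpha_t}.
\end{align*}
There are $2N-1$ sources and $2N+1$ meters, and $q$ vanishes on the meters.

Choose $\epsilon\in(0,1)$ so that every matrix of order $2N-1$ that is entrywise within $\epsilon$ of the identity is cubical, and put $\rho_N=\epsilon^2/4$. The principal submatrix of $M$ on the sources does not involve $\omega_{to}$, so it is cubical. List the sources first, then $\alpha_t$ and $f$, then the other $\alpha_i$, and then the $\beta_j$. In this order $M$ is block triangular, and it is cubical by Lemma \ref{lem:cubical} for all $\kappa>0$ and all $\eta$.

\medskip\noindent\emph{Its signs.} We claim that if $\kappa>1$ is large, and $\eta\in(0,1)$ is then small, the solutions at the following policies have the stated signs.
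\begin{enumerate}
\item[(S1)] At $\{g\}$, for a source $g$, we have $z_g>0$. A meter $a$ has $w_a>0$ if it belongs to $g$, and $w_a<0$ otherwise.
\item[(S2)] Let $i\to j$ be an arc. At $\{i,\alpha_i\}$ we have $z_i>0$, $z_{\alpha_i}<0$, $w_{\beta_j}<0$. At $\{j,\alpha_i\}$ we have $z_j>0$, $z_{\alpha_i}>0$, $w_{\beta_j}<0$.
\item[(S3)] At $\{t,\alpha_t\}$ we have $w_f<0$.
\item[(S4)] Let $V$ be the node set of a heavy or light circuit. At $V$ we have $z_i>0$ for $i\in V$, $w_{\alpha_i}>0$ for $i\in V\setminus\{t\}$, and $w_f>0$. Moreover, $w_{\alpha_t}$ is positive if the circuit is heavy and negative if it is light.
\item[(S5)] If $V$ is the node set of a light circuit, then $w_{\alpha_t}>0$ at $V\cup\{f\}$.
\item[(S6)] Let $V$ be the node set of a light circuit, or of the union of two light twins. At $S=V\cup\{j^+:j\in V\setminus\{o\}\}$ we have $z_g>0$ for $g\in S$ and $w_{\beta_j}>0$ for $j\in V$.
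\end{enumerate}

Statement (S1) can be read from the equations. At $\{i,\alpha_i\}$ we have $z_i>0$ and $z_{\alpha_i}=-(1-\eta)z_i$. Hence $w_{\beta_j}\le-4\omega_{ij}z_i+3\omega_{ij}z_i<0$, and for $i=t$ also $w_f=(1-\eta)(1-\kappa)z_t<0$. At $\{j,\alpha_i\}$ we have $z_j>0$ and $z_{\alpha_i}\ge z_j/(2\omega_{ij})$, so $w_{\beta_j}\le z_j-\frac32z_j<0$. This proves (S2) and (S3).

By continuity it suffices to check the other statements for $\eta=0$. Let $Z$ be a circuit with node set $V$. Since $Z$ is induced, at $V$ we have $z_o=1$, and $z_j=\omega_{ij}z_i$ for each arc $i\to j$ of $Z$ other than $t\to o$. Thus $w_{\alpha_i}=z_i/2$ for $i\in V\setminus\{t\}$, $w_f=z_t$, and $w_{\alpha_t}=(\omega(Z)-\frac12)/\omega_{to}$. This is (S4). Adding $f$ to the policy makes $z_f=-z_t$ and raises $w_{\alpha_t}$ by $\kappa z_t$, which gives (S5) for large $\kappa$. In (S6), each $j\in V\setminus\{o\}$ has $z_{j^+}=4F_j/\epsilon$, $z_j=5F_j$ and $w_{\beta_j}=F_j>0$. Finally,
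$$
w_{\beta_o}=1-4\omega_{to}z_t\ge1-4\cdot5^{N-1}\cdot2\cdot5^{-N-1}>0.
$$

\medskip\noindent\emph{What the signs force.} Let $O$ be given by Lemma \ref{lem:ties}, with $J$ the set of meters. Suppose that $(A,c)$ induces $O$, and take $(M',q')$ from that lemma. Every inequality in (S1)--(S6) gives the sign of a reduced cost, so all of them hold for $w=q'+M'z$. From now on we work with this system.

For a meter $a$ we have $q'_a=0$, so $w_a=M'_{ag}z_g$ at the policy $\{g\}$. By (S1), $M'_{ag}$ is positive if $a$ belongs to the source $g$, and negative for every other source $g$. For each arc $i\to j$ define
$$
u_{ij}=M'_{\alpha_i i}\big/|M'_{\alpha_i j}|.
$$
Take the convex combination of the two solutions in (S2) that has $z_{\alpha_i}=0$. It has $w_{\alpha_i}=0$ and $w_{\beta_j}<0$, and the only nonzero coordinates of $z$ are $z_i,z_j>0$. From $w_{\alpha_i}=0$ we get $z_j=u_{ij}z_i$, and then $w_{\beta_j}<0$ gives $u_{ij}<|M'_{\beta_j i}|/M'_{\beta_j j}$. Consequently, whenever $z$ is nonnegative and vanishes on the meters,
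\begin{align}
w_{\alpha_i}&\le M'_{\alpha_i i}\,(z_i-z_j/u_{ij})\quad\text{for each arc } i\to j,\label{eq:out}\\
w_{\beta_j}&\le M'_{\beta_j j}\Big(z_j-\sum_{i\to j}u_{ij}z_i\Big),\label{eq:in}\\
w_f&\le M'_{ft}\,z_t.\label{eq:f}
\end{align}

If $Z$ is heavy, then (S4) and (\ref{eq:out}) give $z_j<u_{ij}z_i$ on every arc of $Z$. Multiplying these inequalities proves (a). At the policy in (S6), inequality (\ref{eq:in}) gives $z_j>\sum_{i\to j}u_{ij}z_i$ for all $j\in V$. Substituting these into one another gives $z_o>u(Z)z_o$ for a single circuit, and $z_o>(u(Z)+u(Z'))z_o$ for twins. This proves (b).

For (c), let $Z$ be light, with node set $V$, and write $\chi=\chi(A)\ge\chi(M')$. At $V$ we have $z_j<u_{ij}z_i$ on all arcs of $Z$ except $t\to o$, so $u_{to}z_t<u(Z)z_o$. By (\ref{eq:out}),
$$
-w_{\alpha_t}>M'_{\alpha_t t}\,z_t\,\big(1/u(Z)-1\big).
$$
Adding $f$ to $V$ changes the sign of $w_{\alpha_t}$, by (S4) and (S5). Lemma \ref{lem:flip} and (\ref{eq:f}) therefore give $-w_{\alpha_t}\le\chi w_f\le\chi M'_{ft}z_t$. On the other hand, adding $\alpha_t$ to the policy $\{t\}$ changes the sign of $w_f$, by (S1) and (S3). There Lemma \ref{lem:flip} gives $M'_{ft}\le\chi M'_{\alpha_t t}$. Together these inequalities yield $1/u(Z)-1<\chi^2$.
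\end{proof}

\section{A digraph that forces large weights}

After taking logarithms, Proposition \ref{prop:record} lets us prescribe the signs of sums of arc variables. We want a digraph with $\Omega(N^2)$ useful arcs, arranged in large groups that fit on induced cycles. The next lemma provides the groups. It is a simple variant of the constructions in \cite{AMS}, and we include a proof to have the parameters we need. Throughout this section $\nu$ is a large integer, $K=2^\nu$ and $n=2^{\lfloor\nu/4\rfloor}$.

\begin{lemma}\label{lem:RS}
There is a bipartite graph with $K$ vertices on each side that contains at least $3K^2/(8n)$ edge-disjoint induced matchings, each with $n$ edges.
\end{lemma}

\begin{proof}
Let each side be $\{0,1\}^\nu$, and join $x$ to $y$ if their Hamming distance satisfies $|\mathrm{dist}(x,y)-\nu/2|\le\sqrt\nu$. By Chebyshev's inequality there are at least $3K^2/4$ edges. Sort the edges $(x,y)$ into classes according to $x+y\in\{0,1,2\}^\nu$. The class of $(x,y)$ has $2^{\mathrm{dist}(x,y)}\ge2^{\nu/2-\sqrt\nu}$ edges, and they form a matching. Two edges $(x,y)$ and $(x',y')$ of a class satisfy
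$$
\mathrm{dist}(x,y')=\mathrm{dist}(x',y)=\mathrm{dist}(x,y)-\mathrm{dist}(x,x').
$$
So neither $(x,y')$ nor $(x',y)$ is an edge if $\mathrm{dist}(x,x')>2\sqrt\nu$. At most $(\nu+1)^{2\sqrt\nu}$ points lie within distance $2\sqrt\nu$ of $x$, and $n(\nu+1)^{2\sqrt\nu}$ is less than half the size of a class when $\nu$ is large. We can therefore remove induced matchings of size $n$ from each class greedily until at least half of the class is used.
\end{proof}

Alon and Vu \cite{AV}, extending work of H{\aa}stad \cite{H}, proved that the largest absolute value of an entry in the inverse of an invertible $n\times n$ matrix of zeros and ones is $n^{(1/2+o(1))n}$. Permuting rows and columns, we fix such a matrix $B$ whose inverse $Q$ satisfies
$$
\Delta:=|Q_{11}|\ge n^{n/3}.
$$
We connect many copies of $B$ in series. Podolskii \cite{P} compounded H{\aa}stad's construction in a similar spirit to obtain polynomial threshold functions of large weight.

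Let $T$ be even. For $x=(x^0,\ldots,x^{T+1})$ with $x^s\in\mathbb{R}^n$, consider the linear forms
\begin{equation}\label{eq:forms}
\begin{gathered}
x^0_1,\qquad x^{T+1}_1,\qquad x^T_1+x^{T+1}_1,\\
L_{si}(x)=(Bx^s)_i+[i=1]\,x^{s-1}_1\qquad(s\in[T],\ i\in[n]).
\end{gathered}
\end{equation}
Each is a sum of distinct variables taken from at most two consecutive vectors $x^{s-1},x^s$.

\begin{lemma}\label{lem:chain}
There is a point $\bar x$, with $\bar x^0_1>0>\bar x^{T+1}_1$, at which none of the forms (\ref{eq:forms}) vanishes, and such that every $x$ giving these forms the same signs as $\bar x$ satisfies $x^{T+1}_1<-\Delta^Tx^0_1$.
\end{lemma}

\begin{proof}
Choose signs $\sigma_i=\pm1$ with $\sigma_iQ_{1i}Q_{11}\ge0$. Put $\bar x^0=e_1$. For $s=1,\ldots,T$ in turn, define $\bar x^s$ by the equations $L_{si}(\bar x)=-\sigma_i\bar x^{s-1}_1$, $i\in[n]$. Put $\bar x^{T+1}=-2\bar x^T_1e_1$. Every $x$ satisfies
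$$
x^s_1=-Q_{11}x^{s-1}_1+\sum_{i=1}^nQ_{1i}L_{si}(x).
$$
Suppose that $\bar x^{s-1}_1\ne0$, and that $x^{s-1}_1$ and all the $L_{si}(x)$ have the signs they have at $\bar x$. Then each nonzero term on the right has the sign of $-Q_{11}\bar x^{s-1}_1$. So $x^s_1$ has this sign, and $|x^s_1|\ge\Delta|x^{s-1}_1|$.

Applied inductively with $x=\bar x$, this shows that no form vanishes at $\bar x$, and that $\bar x^T_1>0$ because $T$ is even. Applied to any $x$ with the same signs, it gives $x^T_1\ge\Delta^Tx^0_1$. The conclusion follows from $x^T_1+x^{T+1}_1<0$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every sufficiently large $m$ there is an LP-orientation $O_m$ of the $m$-cube such that $\log_2\chi(A)\ge m^{\Omega(m^2)}$ whenever $A$ has the P-property and $(A,c)$ induces $O_m$.
\end{theorem}

\begin{proof}
Let $\nu$ be the largest integer with $42K^2+1\le m$. Let $\Gamma$ be the disjoint union of two copies of the graph in Lemma \ref{lem:RS}, and number its left vertices $1,\ldots,2K$.

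\medskip\noindent\emph{The digraph.} The nodes of $G$ are:
\begin{itemize}
\item $o,y_0,y_1,y_2$ and $t_0,t_1,\ldots,t_{2K}=t$;
\item a node $\hat g$ for each left vertex $g$ of $\Gamma$;
\item nodes $(g,a)$, $a\in[K]$, for each vertex $g$ of $\Gamma$, left or right;
\item a node $\langle gg'\rangle$ for each edge $gg'$ of $\Gamma$.
\end{itemize}
Thus $N\le6K^2+4K+5\le7K^2$, and $m\ge6N+1$. The arcs of $G$ are $t\to o$, the arcs of the paths $o\to y_l\to t_0$ for $l=0,1,2$, the arcs of the \emph{bypass} $t_{g-1}\to\hat g\to t_g$ for each left vertex $g$, and the arcs of the \emph{detours}
$$
t_{g-1}\to(g,a)\to(g',a')\to\langle gg'\rangle\to t_g
$$
for each edge $gg'$ with left end $g$ and all $a,a'\in[K]$. We call the arc $(g,a)\to(g',a')$ a \emph{register} over $gg'$. It determines its detour.

A set $R$ of registers is \emph{admissible} if its members lie over distinct edges of an induced matching of $\Gamma$. For such an $R$, let $Z_l(R)$ be the cycle through $o,y_l,t_0,\ldots,t_{2K}$ that follows the detours of the registers in $R$, and the bypasses at all other left vertices. This cycle is induced. Indeed, each $t_{g-1}$ has only one out-neighbor on it. A left node $(g,a)$ of the cycle has only one because the matching is induced, and a right node $(g',a')$ has only one because just one edge of the matching contains $g'$. The same is clear for the other nodes. So $Z_l(R)$ is a circuit, and $Z_1(\emptyset),Z_2(\emptyset)$ are twins.

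Let $u$ be any positive arc weights. Put $\delta_l(u)=\ln u(Z_l(\emptyset))$. For a register $e$ over $gg'$, let $x_e(u)$ be the logarithm of the weight of its detour minus the logarithm of the weight of the bypass at $g$. Then
\begin{equation}\label{eq:log}
\ln u(Z_l(R))=\delta_l(u)+\sum_{e\in R}x_e(u).
\end{equation}

\medskip\noindent\emph{The variables.} Each matching from Lemma \ref{lem:RS} and each pair $(a,a')$ give an admissible set of $n$ registers. In each copy of the graph we obtain at least $3K^4/(8n)$ disjoint sets of this kind. Let $T=K^4/(2n)$, an even integer, and choose distinct such sets $E_0,\ldots,E_{T+1}$ alternately from the two copies. Then every subset of $E_{s-1}\cup E_s$ is admissible. Identify the registers of $E_s$ with the coordinates of $x^s$. Each form in (\ref{eq:forms}) becomes $\sum_{e\in R}x_e$ for an admissible $R$.

\medskip\noindent\emph{The weights.} Let $\lambda=(N+1)\ln5$. Scale the point $\bar x$ of Lemma \ref{lem:chain} by a positive factor so that every form has absolute value at least $\lambda$ at $\bar x$, and put $\bar x_e=0$ on the unused registers. Let $\omega$ equal $\rho^2$ on each bypass arc, $\rho\exp(\bar x_e)$ on each register $e$, $\rho\exp(-\lambda)$ on $o\to y_1$ and $o\to y_2$, $\rho^{-8K-2}$ on $t\to o$, and $\rho$ on all other arcs. For every $\rho>0$,
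$$
x_e(\omega)=\bar x_e,\qquad \delta_0(\omega)=0,\qquad \delta_1(\omega)=\delta_2(\omega)=-\lambda.
$$
For small $\rho$ Proposition \ref{prop:record} applies. Let $O_m$ be the orientation that it provides.

\medskip\noindent\emph{The estimate.} Suppose that $(A,c)$ induces $O_m$, and take $u$ from Proposition \ref{prop:record}. The circuit $Z_0(\emptyset)$ is heavy, so $\delta_0(u)>0$. The twins $Z_1(\emptyset)$ and $Z_2(\emptyset)$ are light, so we can fix $l\in\{1,2\}$ with $\delta_l(u)<-\ln2$.

Consider a form $\sum_{e\in R}x_e$ from (\ref{eq:forms}). If it is positive at $\bar x$, then $Z_l(R)$ is heavy, and (\ref{eq:log}) gives $\sum_{e\in R}x_e(u)>-\delta_l(u)>\ln2$. If it is negative at $\bar x$, then $Z_0(R)$ is light, and $\sum_{e\in R}x_e(u)<-\delta_0(u)<0$. Hence $x(u)$ gives all the forms the same signs as $\bar x$, and $x^0_1(u)>\ln2$.

Let $e^*$ be the register corresponding to $x^{T+1}_1$. By Lemma \ref{lem:chain}, $x_{e^*}(u)<-\Delta^T\ln2$. The circuit $Z=Z_l(\{e^*\})$ is light, and $u(Z)<2^{-\Delta^T-1}$. Part (c) of Proposition \ref{prop:record} now gives $\chi(A)^2>2^{\Delta^T}$. Finally,
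$$
\Delta^T\ge n^{nT/3}=n^{K^4/6}=m^{\Omega(m^2)},
$$
because $K^2>(m-1)/168$ and $n\ge K^{1/4}/2$.
\end{proof}

\section{Complexity}

For the upper bound we use the following result of Basu, Pollack and Roy (\cite{BPR}, Section 4.1). Suppose that a nonempty subset of $\mathbb{R}^N$ is defined by $s$ strict polynomial inequalities of degree at most $D\ge2$, whose coefficients are integers of at most $\tau$ bits. Then it contains a point with rational coordinates whose numerators and denominators have at most $(\tau+\log s)D^{O(N)}$ bits.

\begin{proposition}\label{prop:upper}
Every LP-orientation of the $m$-cube is induced by a rational pair $(A,c)$ of encoding length $m^{O(m^2)}$, with $A$ cubical and $\log_2(1/d(A))\le m^{O(m^2)}$.
\end{proposition}

\begin{proof}
Put $A_{jk}=e_j-p_{jk}$, and regard the entries of the $p_{jk}$ and of $c$ as $2m^2+2m$ unknowns. Require that $p_{jk}>0$, that $\mathbf 1^Tp_{jk}<1$, and that each numerator in (\ref{eq:r}) has the sign prescribed by the orientation. The first two conditions make $A$ cubical with every $\det C_S$ positive, so each solution induces the orientation.

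A solution exists: start from any cubical pair inducing the orientation, multiply its matrix by an optimal $X$ for $LP(A)$, and perturb the $p_{jk}$ to make them positive. There are $2^{O(m)}$ inequalities, of degree at most $m+1$, with coefficients of $O(m\log m)$ bits. Hence there is a rational solution whose numerators and denominators have at most $L=m^{O(m^2)}$ bits. It satisfies $1-\mathbf 1^Tp_{jk}\ge2^{-mL}$, so $X=I$, $d=2^{-mL}$ is feasible for $LP(A)$.
\end{proof}

The two-player games of \cite{HMZ} differ from Markov decision problems in that some states belong to a maximizing player. With two actions per state and no ties, a game orients the cube by the switches that benefit the owner of the state. This is the orientation induced by the data of the Markov decision problem after the columns and costs of the maximizer's blocks are negated.

\begin{theorem}\label{thm:main}
As $O$ ranges over the LP-orientations of the $m$-cube, the following hold.
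\begin{enumerate}
\item The maximum of the horizon $h(O)$ is $2^{m^{\Theta(m^2)}}$.
\item The maximum of the least encoding length of a rational cubical pair $(A,c)$ inducing $O$ is $m^{\Theta(m^2)}$.
\end{enumerate}
Both lower bounds hold for the orientation $O_m$ of Theorem \ref{thm:lower}. For this orientation, the first also holds for $1/(1-\gamma)$ in every two-player game with discount factor $\gamma$ that induces it, and the second holds for every rational pair with the P-property that induces it.
\end{theorem}

\begin{proof}
The upper bounds are Proposition \ref{prop:upper}. The lower bound in (1) follows from Theorem \ref{thm:lower} and Lemma \ref{lem:chi}. Negating whole blocks preserves both the P-property and $\chi$, so the matrix of a game satisfies $\chi\le1/(1-\gamma)$, and Theorem \ref{thm:lower} applies to it too. Tableau entries are quotients of subdeterminants of $A$, so $\log_2\chi(A)$ is bounded by a polynomial in the encoding length of a rational $A$. This gives the lower bound in (2), for all matrices with the P-property.
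\end{proof}

The orientation $O_m$ has no ties, so the Markov decision problems that induce it form an open set, and a small perturbation of the data does not shorten the horizon. Since the cube has only $m2^{m-1}$ edges, the shortest linear program inducing $O_m$ is superpolynomially longer than the complete list of its arcs. The constants in our lower bound are small and the construction needs very large $m$. We do not claim that these linear programs are hard to solve. What Theorem \ref{thm:main} shows is that bounds depending on $1/(1-\gamma)$ cannot in general be made polynomial, or even singly exponential, by passing to another problem with the same digraph.

\begin{thebibliography}{99}

\bibitem{AMS} N. Alon, A. Moitra and B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, arXiv:1111.0253.

\bibitem{AV} N. Alon and V. H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, \emph{J. Combin. Theory Ser. A} 79 (1997), 133--160.

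\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, On the combinatorial and algebraic complexity of quantifier elimination, \emph{J. ACM} 43 (1996), 1002--1045.

\bibitem{BHHSW} M. Borzechowski, S. Haslebacher, H. P. Hoang, P. Schnider and S. Weber, Splitting sandwiches unevenly via unique sink orientations and rainbow arrangements, arXiv:2602.10795.

\bibitem{D} M. Develin, LP-orientations of cubes and crosspolytopes, \emph{Adv. Geom.} 4 (2004), 459--468.

\bibitem{FGKS} J. Foniok, B. G\"artner, L. Klaus and M. Sprecher, Counting unique-sink orientations, arXiv:1012.1573.

\bibitem{GPS} J. E. Goodman, R. Pollack and B. Sturmfels, The intrinsic spread of a configuration in $\mathbb{R}^d$, \emph{J. Amer. Math. Soc.} 3 (1990), 639--651.

\bibitem{HMZ} T. D. Hansen, P. B. Miltersen and U. Zwick, Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, \emph{J. ACM} 60 (2013), Article 1.

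\bibitem{H} J. H{\aa}stad, On the size of weights for threshold gates, \emph{SIAM J. Discrete Math.} 7 (1994), 484--492.

\bibitem{K} L. Klaus, A strongly polynomial reduction for linear programs over grids, arXiv:1405.1827.

\bibitem{M} W. D. Morris, Jr., Efficient computation of a canonical form for a generalized P-matrix, arXiv:1204.6345.

\bibitem{P} V. V. Podolskii, Perceptrons of large weight, \emph{Probl. Inf. Transm.} 45 (2009), 46--53.

\bibitem{Ye} Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, \emph{Math. Oper. Res.} 36 (2011), 593--603.

\end{thebibliography}

\end{document}
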